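\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\no}[1]{\|#1\|_\circ}
\newcommand{\dual}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[A short convergence proof]{A short convergence proof for the
preconditioned iteration method in quasi--periodic elliptic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the iteration by which Khoromskij and Repin reduce an elliptic
problem with complicated coefficients to a sequence of simplified problems.
The two problems are generated by symmetric, bounded, and coercive bilinear
forms satisfying $c_1a_\circ\le a\le c_2a_\circ$. Their convergence theorem
states that, for the relaxation parameter $\rho=c_1/c_2^2$, each step
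multiplies the $a_\circ$--norm of the error by at most
$(1-c_1^2/c_2^2)^{1/2}$. We prove this theorem, and its counterpart for every
$0<\rho\le1/c_2$, by expanding one nonnegative square. The proof needs no
spectral theory, no Cauchy--Schwarz inequality, and no fixed point theorem.
The estimate itself is classical; the contribution is the short derivation.
We also obtain their two--sided a posteriori estimate, with corrected signs
and normalization, by inserting two test functions into one identity.
\end{abstract}

\maketitle

\section{Introduction}

An elliptic operator with rapidly oscillating coefficients is often cheap to
apply but expensive to invert. Khoromskij and Repin \cite{KR15,KR17} exploit
this by an iteration in which only a simplified operator is inverted. Their
method rests on a convergence theorem with an explicit contraction factor
\cite[Theorem 2.1]{KR17}, from which they also derive error bounds
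\cite[Theorem 4.2]{KR17}. (All numbers refer to the arXiv versions of the
cited papers.) Our purpose is to prove the convergence theorem by minimal
means.

The setting is that of \cite{KR17}. Let $V$ be a real reflexive Banach space,
and let $Y$ be a real Hilbert space with scalar product $(\cdot,\cdot)$ and
norm $\|\cdot\|$. Let $Q:V\to Y$ be a bounded linear operator such that
$\|Qw\|\ge c\|w\|_V$ with $c>0$. Its conjugate is defined by
$\langle Q^*y,w\rangle=(y,Qw)$. The original and the simplified structures are
described by bounded, self--adjoint, uniformly positive definite operators
$\Lambda$ and $\Lambda_\circ$ in $Y$. Put
\[
a(v,w):=(\Lambda Qv,Qw),\qquad a_\circ(v,w):=(\Lambda_\circ Qv,Qw),\qquad
\no{w}^2:=a_\circ(w,w).
\]
Both forms are scalar products on $V$, and their norms are equivalent to
$\|\cdot\|_V$. We fix any constants $0<c_1\le c_2$ such that
\begin{equation}\label{equiv}
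c_1\no{w}^2\le a(w,w)\le c_2\no{w}^2\qquad\forall w\in V.
\end{equation}
The constants of \cite{KR17}, which compare $\Lambda$ with $\Lambda_\circ$ on
the whole of $Y$, have this property.

Given $f\in V^*$, we seek $u\in V$ such that
\begin{equation}\label{problem}
a(u,w)=\langle f,w\rangle\qquad\forall w\in V.
\end{equation}
For $\rho>0$ and $v\in V$, define $T_\rho v\in V$ by the simplified problem
\begin{equation}\label{step}
a_\circ(T_\rho v,w)=a_\circ(v,w)-\rho\bigl(a(v,w)-\langle f,w\rangle\bigr)
\qquad\forall w\in V.
\end{equation}
Both problems are uniquely solvable by the Riesz representation theorem. The
method generates $u_k=T_\rho u_{k-1}$ from an arbitrary $u_0\in V$. The theorem
in question says that $u_k\to u$ in $V$ and
\begin{equation}\label{claim}
\no{u_k-u}\le q_*^k\no{u_0-u}\quad\text{if}\quad
\rho=\rho_*:=\frac{c_1}{c_2^2},\quad\text{where}\quad
q_*^2:=1-\frac{c_1^2}{c_2^2}.
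\end{equation}

This is a Richardson iteration with a spectrally equivalent preconditioner, so
its convergence is classical (see, e.g., \cite{Dyakonov,Samarskii}). We know of
three ways to reach \eqref{claim}.
\begin{enumerate}
\item The proof in \cite{KR17} follows the contraction argument of
\cite{Zarantonello,LS}. It estimates the squared norm of the new error by a
quadratic polynomial in $\rho$. The leading term contains
$\Lambda\Lambda_\circ^{-1}\Lambda$ and is bounded by means of a generalized
eigenvalue problem.

\item The spectral proof shows that the error propagation operator is
self--adjoint in an energy product and then applies the theorem that the norm
of such an operator equals its spectral (or numerical) radius. See
\cite[Lemmas 2.7 and 2.10]{HV} and the second proof of \cite[Theorem 3.6]{GG}.
Here the work is done by the quoted theorem, whose usual elementary proof
combines polarization, the parallelogram law, and a scaling argument.

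\item The convex analysis proof regards \eqref{step} as a gradient step. It
expands the squared error and estimates two of the resulting terms, one by
strong convexity and the other by a gradient bound deduced from the descent
lemma. See the first proof of \cite[Theorem 3.6]{GG}.
\end{enumerate}

In Sect.~2, we give a proof with no auxiliary estimate of this kind. Since
$\rho_*\le1/c_2$, the form $d=a_\circ-\rho_*a$ is nonnegative. We write this
down for the increment $u_k-u_{k-1}$ and open the brackets, and the result is
\eqref{claim}.

The ingredients of this argument are old. Expanding a nonnegative form on a
difference is the first step in the proof of the generalized Schwarz
inequality \cite[\S104]{RN}, and arguments of this type belong to the energy
method for two--layer schemes \cite{Samarskii}. Nonnegativity of $d$ is the
quadratic case of the descent lemma. The closest earlier proof known to us is
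the third one above, which yields the same bound as our Theorem~\ref{th1} and
also covers nonquadratic functionals. Our observation is that, for a symmetric
linear problem, the single inequality for the increment is already the whole
proof.

The remaining sections are not needed for \eqref{claim}. They cover the other
uses of contractivity in \cite{KR17}. Sect.~3 treats all $\rho>0$ by the
classical polarization argument. In Sect.~4, we derive the two--sided
a posteriori estimate directly. Its printed form requires corrections of sign
and normalization, which are explained in Remark~\ref{misprints}.

\section{The iteration method}

Let $0<\rho\le1/c_2$. Set
\[
d(v,w):=a_\circ(v,w)-\rho\,a(v,w),\qquad \theta:=1-\rho c_1\in[0,1).
\]
The form $d$ is symmetric and, by \eqref{equiv},
\begin{equation}\label{dbounds}
0\le d(w,w)\le\theta\no{w}^2\le\no{w}^2\qquad\forall w\in V.
\end{equation}
Let $e_k:=u_k-u$. In view of \eqref{problem}, the relation \eqref{step} reads
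$a_\circ(e_k,w)=d(e_{k-1},w)$. Taking $w=e_k$, we get
$d(e_{k-1},e_k)=\no{e_k}^2$. Therefore,
\begin{equation}\label{square}
\boxed{\;
\begin{aligned}
0&\le d(e_{k-1}-e_k,\,e_{k-1}-e_k)\\
&=d(e_{k-1},e_{k-1})-2\no{e_k}^2+d(e_k,e_k)
\;\le\;\theta\no{e_{k-1}}^2-\no{e_k}^2 .
\end{aligned}\;}
\end{equation}
Finally, $\rho_*=c_1/c_2^2\le1/c_2$, and $\theta=q_*^2$ for $\rho=\rho_*$.
This completes the proof of the following result.

\begin{theorem}\label{th1}
Under the assumptions of Sect.~1, let $0<\rho\le1/c_2$ and $u_0\in V$. Then
$u_k=T_\rho u_{k-1}$ converges to $u$ in $V$, and
\[
\no{u_k-u}^2\le(1-\rho c_1)^k\no{u_0-u}^2,\qquad k=1,2,\dots
\]
In particular, $\no{u_k-u}\le q_*^k\no{u_0-u}$ for $\rho=\rho_*$.
\end{theorem}

\begin{remark}\label{weight}
The same square with a weight gives the rate of the spectral proof. Indeed,
\[
0\le d(\theta e_{k-1}-e_k,\,\theta e_{k-1}-e_k)
\le\theta^3\no{e_{k-1}}^2-2\theta\no{e_k}^2+\theta\no{e_k}^2 .
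\]
Hence $\no{e_k}\le\theta\no{e_{k-1}}$ (if $\theta=0$, use \eqref{square}).
Thus, \eqref{claim} holds even with $q_*^{2k}$ in place of $q_*^k$.
\end{remark}

\begin{remark}\label{pairs}
For any $v_1,v_2\in V$, the differences $\zeta:=v_1-v_2$ and
$\xi:=T_\rho v_1-T_\rho v_2$ satisfy
\begin{equation}\label{diff}
a_\circ(\xi,w)=a_\circ(\zeta,w)-\rho\,a(\zeta,w)=d(\zeta,w)
\qquad\forall w\in V.
\end{equation}
This is the only property of the pair $e_{k-1},e_k$ used above. Therefore,
\eqref{square} also shows that $T_{\rho_*}$ is a contraction with the factor
$q_*$.
\end{remark}

\section{Selection of $\rho$}

The examples in \cite[Sect.~3]{KR17} use values of $\rho$ that exceed $1/c_2$.
Then $d$ may change sign, and two squares are needed instead of one. For
completeness, we include this standard argument.

Let $\rho>0$ be arbitrary, define $d$ as before, and put
\[
q(\rho):=\max\{1-\rho c_1,\ \rho c_2-1\}\ge0 .
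\]
By \eqref{equiv}, $|d(w,w)|\le t\no{w}^2$ for every $t>q(\rho)$. With $\zeta$
and $\xi$ as in \eqref{diff}, we have $d(\zeta,\xi)=\no{\xi}^2$, so that
\begin{align*}
4t\no{\xi}^2
&=d(t\zeta+\xi,\,t\zeta+\xi)-d(t\zeta-\xi,\,t\zeta-\xi)\\
&\le t\no{t\zeta+\xi}^2+t\no{t\zeta-\xi}^2
=2t^3\no{\zeta}^2+2t\no{\xi}^2 .
\end{align*}
Hence $\no{\xi}\le t\no{\zeta}$ for all $t>q(\rho)$, i.e., $q(\rho)$ is a
Lipschitz constant of $T_\rho$.

Conversely, let $q$ be any Lipschitz constant of $T_\rho$ in the norm
$\no{\cdot}$. Taking $\zeta=w$ in \eqref{diff}, we find that
$|d(w,w)|\le q\no{w}^2$, which means that
\begin{equation}\label{converse}
\frac{1-q}{\rho}\,\no{w}^2\le a(w,w)\le\frac{1+q}{\rho}\,\no{w}^2
\qquad\forall w\in V.
\end{equation}
If $c_1$ and $c_2$ are the best constants in \eqref{equiv}, this implies
$q\ge q(\rho)$. Since $T_\rho u=u$, we recover the classical result.

\begin{theorem}\label{th2}
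Under the assumptions of Sect.~1, for every $\rho>0$,
\[
\no{T_\rho v_1-T_\rho v_2}\le q(\rho)\no{v_1-v_2}\qquad\forall v_1,v_2\in V.
\]
If $\rho<2/c_2$, then $q(\rho)<1$ and $\no{u_k-u}\le q(\rho)^k\no{u_0-u}$.
If $c_1$ and $c_2$ are the best constants in \eqref{equiv}, then $q(\rho)$ is
the least Lipschitz constant of $T_\rho$.
\end{theorem}

The minimum of $q(\rho)$ equals $(c_2-c_1)/(c_2+c_1)$ and is attained at
$\rho=2/(c_1+c_2)$. Also, $q(\rho_*)=q_*^2$, in agreement with
Remark~\ref{weight}.

\section{Error estimates}

\subsection{General estimate}
In \cite{KR17}, the error bounds are obtained by combining Ostrowski's
estimates for contractions \cite{Ostrowski} with a functional majorant
\cite{Repin} for the simplified problem. We keep the majorant, whose idea is
due to these works, but bypass the contraction.

Let $\rho>0$, $v,\wt v\in V$, and $y\in Y$ be arbitrary. In applications,
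$\wt v$ is a numerical approximation of $T_\rho v$. Set
\[
e:=v-u,\quad \eta:=v-\wt v,\quad \delta:=\no{\eta},\quad
\tau:=y-\rho\Lambda Qv,\quad \sigma:=\Lambda_\circ Q\eta+\tau,
\]
and
\begin{equation}\label{majorant}
M:=(\Lambda_\circ^{-1}\sigma,\sigma)^{1/2}+\dual{Q^*y-\rho f},\qquad
\dual{g}:=\sup_{w\ne0}\frac{\langle g,w\rangle}{\no{w}} .
\end{equation}
By \eqref{problem} and the definition of $Q^*$,
\[
a_\circ(\eta,w)-\rho\,a(e,w)=(\sigma,Qw)-\langle Q^*y-\rho f,w\rangle .
\]
The Cauchy--Schwarz inequality for the product $(\Lambda_\circ\cdot,\cdot)$
now gives
\begin{equation}\label{residual}
|a_\circ(\eta,w)-\rho\,a(e,w)|\le M\no{w}\qquad\forall w\in V.
\end{equation}
Take first $w=e$ and then $w=\eta$. Using \eqref{equiv} and the
Cauchy--Schwarz inequalities for $a_\circ$ and $a$, we obtain
\begin{gather*}
\rho c_1\no{e}^2\le\rho\,a(e,e)\le(\delta+M)\no{e},\\
\delta^2\le\rho\,a(e,\eta)+M\delta\le(\rho c_2\no{e}+M)\,\delta .
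\end{gather*}
We divide these relations by $\no{e}$ and $\delta$, respectively (if the
divisor vanishes, the corresponding bound below is trivial), and arrive at the
following estimate.

\begin{theorem}\label{th3}
Under the assumptions of Sect.~1, for all $\rho>0$, $v,\wt v\in V$, and
$y\in Y$,
\begin{equation}\label{twosided}
\max\Bigl\{0,\frac{\delta-M}{\rho c_2}\Bigr\}\le\no{v-u}
\le\frac{\delta+M}{\rho c_1},
\end{equation}
where $M$ is defined by \eqref{majorant}. If $Q^*y=\rho f$, then
\[
M^2=(\Lambda_\circ^{-1}\sigma,\sigma)
=\delta^2+(\Lambda_\circ^{-1}\tau,\tau)+2(Q\eta,\tau).
\]
\end{theorem}

For $M=0$, this is the known two--sided bound of the error by the
preconditioned residual (cf.\ \cite{LZ}).

If $T_\rho$ is a contraction with a factor $q<1$, then by \eqref{converse} we
may apply Theorem~\ref{th3} with $\rho c_1=1-q$ and $\rho c_2=1+q$. This
yields \cite[Theorem 4.2]{KR17} in its corrected form.

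\begin{corollary}\label{cor}
If $T_\rho$ is a contraction in $\no{\cdot}$ with a factor $q<1$, then, with
$M$ defined by \eqref{majorant},
\[
\max\Bigl\{0,\frac{\delta-M}{1+q}\Bigr\}\le\no{v-u}\le\frac{\delta+M}{1-q}.
\]
\end{corollary}

\begin{remark}
As observed in \cite{KR17}, the minimum of the majorant over $y$ is
$\no{T_\rho v-\wt v}$. Indeed, the left hand side of \eqref{residual} equals
$|a_\circ(T_\rho v-\wt v,w)|$, so $M\ge\no{T_\rho v-\wt v}$. Equality holds
for $y=\Lambda_\circ Q(T_\rho v-v)+\rho\Lambda Qv$, because then
$Q^*y=\rho f$ and $\sigma=\Lambda_\circ Q(T_\rho v-\wt v)$.
\end{remark}

\begin{remark}\label{misprints}
Our formulas differ from those in the arXiv version of \cite{KR17} in three
places. To see that the first two changes are necessary, let $V=Y=\mathbb R$,
$Q=1$, $\Lambda=\Lambda_\circ=\lambda$, and $\rho=1$, so that $q=0$.

(i) Formula (4.5) there contains $Q^*y+\rho f$, which corresponds to the
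opposite sign of $f$ in \eqref{problem}. For $\lambda=f=1$ and $v=\wt v=y=-1$,
the printed upper bound is $0$, while $\no{e}=2$.

(ii) The dual norm there is multiplied by $(\lambda^\circ_\ominus)^{-1/2}$,
where $\lambda^\circ_\ominus$ is a lower bound of $\Lambda_\circ$. For
$\lambda=\lambda^\circ_\ominus=f=4$ and $v=\wt v=y=0$, the printed upper bound
is $1$, while $\no{e}=2$. The factor is correct if the dual norm is taken with
respect to $\|Qw\|$. That majorant is not smaller than $M$, so
Corollary~\ref{cor} holds for it as well.

(iii) The term $2(Q\eta,\tau)$ is printed with a minus sign, which corresponds
to the convention $\eta=\wt v-v$ of \cite{KR15}.
\end{remark}

\subsection{Example}
Let $c_1=1$, $c_2=10$, and $\rho=\rho_*=0.01$. Suppose that the step and the
flux $y$ are exact, so that $M=0$. With $q=q_*=\sqrt{0.99}$,
Corollary~\ref{cor} places $\no{v-u}$ between approximately $0.5\,\delta$ and
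$199.5\,\delta$. From the same data, \eqref{twosided} gives
$10\,\delta\le\no{v-u}\le100\,\delta$.

\section{Conclusions}

For symmetric coercive forms satisfying \eqref{equiv} and for
$0<\rho\le1/c_2$, geometric convergence of the iteration follows from the
single relation \eqref{square}. This range contains the parameter of the
Khoromskij--Repin theorem, which is thus proved with the same assumptions and
the same constant. The corrected two--sided a posteriori estimate follows from
\eqref{residual} and, in the form \eqref{twosided}, holds for every $\rho>0$.
Symmetry is used in both arguments, and we make no claim for nonsymmetric or
nonlinear problems.

\begin{thebibliography}{99}

\bibitem{Dyakonov}
E. G. D'yakonov. \emph{Optimization in Solving Elliptic Problems}.
CRC Press, Boca Raton, 1996.

\bibitem{GG}
G. Garrigos and R. M. Gower. \emph{Handbook of convergence theorems for
(stochastic) gradient methods}. E-preprint arXiv:2301.11235, version of
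March 2024.

\bibitem{HV}
M. Holst and S. Vandewalle. \emph{Schwarz methods: to symmetrize or not to
symmetrize}. SIAM J. Numer. Anal. 34 (1997), 699--722.
E-preprint arXiv:1001.1362.

\bibitem{KR15}
B. N. Khoromskij and S. I. Repin. \emph{A fast iteration method for solving
elliptic problems with quasiperiodic coefficients}. Russ. J. Numer. Anal.
Math. Modelling 30 (2015), 329--344. E-preprint arXiv:1510.00284.

\bibitem{KR17}
B. Khoromskij and S. Repin. \emph{Rank structured approximation method for
quasi--periodic elliptic problems}. Comput. Methods Appl. Math. 17 (2017),
457--477. E-preprint arXiv:1701.00039.

\bibitem{LZ}
Y. Li and L. Zikatanov. \emph{A posteriori error estimates of finite element
methods by preconditioning}. E-preprint arXiv:2002.06697, 2020.

\bibitem{LS}
J.-L. Lions and G. Stampacchia. \emph{Variational inequalities}.
Comm. Pure Appl. Math. 20 (1967), 493--519.

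\bibitem{Ostrowski}
A. Ostrowski. \emph{Les estimations des erreurs a posteriori dans les
proc\'ed\'es it\'eratifs}. C. R. Acad. Sci. Paris S\'er. A--B 275 (1972),
A275--A278.

\bibitem{Repin}
S. Repin. \emph{A Posteriori Estimates for Partial Differential Equations}.
Walter de Gruyter, Berlin, 2008.

\bibitem{RN}
F. Riesz and B. Sz.-Nagy. \emph{Functional Analysis}. Ungar, New York, 1955.

\bibitem{Samarskii}
A. A. Samarskii. \emph{The Theory of Difference Schemes}.
Marcel Dekker, New York, 2001.

\bibitem{Zarantonello}
E. H. Zarantonello. \emph{Solving functional equations by contractive
averaging}. Technical Summary Report 160, Mathematics Research Center,
University of Wisconsin, Madison, 1960.

\end{thebibliography}

\end{document}
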